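# A Short Convergence Proof for Primal-dual Accelerated Mirror Descent on Constrained Bilinear Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Li, Zeng and Pavel that their primal-dual accelerated mirror-descent dynamics converges to the saddle point of a constrained bilinear problem, with a duality gap of order $\mathcal O(1/t^2)$. One contraction estimate gives existence and uniqueness of a feasible trajectory from the singular time $t=0$. One chain of two inequalities gives the rate, with the original constant. The proof uses no smoothed dynamics, no compactness in function space and no equilibrium analysis. The results on distributed optimization and two-network games follow as special cases.

## I. INTRODUCTION

A constrained bilinear saddle-point problem (BSPP) couples a convex minimization and a concave maximization through a matrix, with each variable confined to a convex set. Lagrangians of affinely constrained programs have this form, as do many optimization problems and games over networks. The classical continuous-time method is the primal-dual gradient flow [1].

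Several faster flows are known. In [2], Nesterov's method was modeled by a differential equation with a rate of $\mathcal O(1/t^2)$, and in [3], the model was extended to mirror descent. Primal-dual versions for affine constraints were studied in [4], [5]. In [6], Li, Zeng and Pavel proposed a primal-dual accelerated mirror-descent dynamics for BSPPs with set constraints on both variables. They proved that it has a unique trajectory [6, Th. 1], and that this trajectory approaches the saddle point with a gap of order $\mathcal O(1/t^2)$ [6, Th. 2]. More recently, unconstrained Euclidean BSPPs were treated in [7], starting from a positive time, and Bregman flows for affinely constrained minimization were treated in [8]. Neither work covers the dynamics of [6] with general constraint sets, for which we know of no proof other than the original one.

That proof has many stages. As in [2], [3], the singular gain $r/t$ is smoothed, three coupled a priori estimates are derived, and a solution is extracted by the Arzelà–Ascoli theorem. Uniqueness needs a second set of estimates. Feasibility is proved with a distance function, and equilibria are related to saddle points through the Karush–Kuhn–Tucker (KKT) conditions. Finally, a Lyapunov function centered at an equilibrium is differentiated block by block.

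This note shows that most of these stages can be removed. It makes three contributions.

a) We eliminate the primal variable, and the singularity disappears with it. A single contraction then replaces Lemma 2, Lemma 4, the proof of Theorem 1 and the entire Appendix of [6].

b) We view the dynamics as accelerated mirror descent on the gap function, with two extra terms that cannot slow it down. The rate then follows from two inequalities. No equilibrium point is used, so Lemma 3 of [6] is not needed either.

c) The same argument covers both distributed algorithms of [6] and the entropy on a simplex. For $r=2$ and compact sets, it also bounds the full min–max gap.

The individual tools are known. The averaging formula for the primal variable, and its link to feasibility, come from [3]. The weighted norm is due to Bielecki [9]. An integral equation for the Euclidean Nesterov flow near $t=0$ appears in [10, Lem. 2.2]. Differentiating a conjugate function and then applying Fenchel's inequality is the continuous-time regret argument of [11], and it was used for accelerated minimization in [12], [13]. Bounding the error of an averaged point by a regret is also the idea of [14]. The splitting into a gradient and a skew-symmetric part is used in [6] for well-posedness and in [7] for the unconstrained convergence analysis. Our contribution is to combine these tools into a shorter proof.

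Section II records one fact about mirror maps, and Section III recalls the problem and the algorithm. The proofs are in Section IV. Section V treats the distributed algorithms, and Section VI concludes.

## II. PRELIMINARY BACKGROUND

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\otimes$ for the Kronecker product. For a convex function $\pi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with domain $Z$, the conjugate and the Bregman divergence are

$$
\pi^*(w)=\sup_{\zeta\in Z}\{\langle w,\zeta\rangle-\pi(\zeta)\},\qquad
D_\pi(\zeta,z)=\pi(\zeta)-\pi(z)-\langle\nabla\pi(z),\zeta-z\rangle .
$$

The following lemma is standard. We include its proof, so that beyond elementary calculus and convexity only Banach's fixed-point theorem is taken for granted: a contraction of a nonempty complete metric space has exactly one fixed point.

**Lemma 1.** *Let $\pi$ be differentiable and $\sigma$-strongly convex on its nonempty, closed and convex domain $Z$, where $\sigma>0$. Then $\pi^*$ is differentiable on $\mathbb R^d$, and $\nabla\pi^*$ is $(1/\sigma)$-Lipschitz. The point $m=\nabla\pi^*(w)$ lies in $Z$, attains the supremum defining $\pi^*(w)$, and satisfies*

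$$
\langle w-\nabla\pi(m),\,m-\zeta\rangle\ge0,\qquad\forall\zeta\in Z. \tag{1}
$$

*Proof:* By strong convexity, the supremum is attained at a unique $m\in Z$, and (1) is the first-order condition there. Let $m'$ be the maximizer for $w'$. Adding (1) for $(w,m)$ with $\zeta=m'$ to (1) for $(w',m')$ with $\zeta=m$ gives

$$
\langle w'-w,m'-m\rangle\ge\langle\nabla\pi(m')-\nabla\pi(m),m'-m\rangle\ge\sigma\|m'-m\|^2 .
$$

Hence $\|m'-m\|\le\|w'-w\|/\sigma$. Testing each supremum at the other maximizer yields

$$
0\le\pi^*(w')-\pi^*(w)-\langle w'-w,m\rangle\le\langle w'-w,m'-m\rangle\le\|w'-w\|^2/\sigma ,
$$

so $\nabla\pi^*(w)=m$. $\square$

## III. PROBLEM SETUP AND ALGORITHM

This section recalls the setting of [6], with no added hypothesis.

### A. Problem Formulation

The constrained BSPP is

$$
\min_{x\in X}\ \max_{y\in Y}\ L(x,y):=F(x)+x^{\rm T}Hy-G(y), \tag{2}
$$

where $X\subset\mathbb R^p$, $Y\subset\mathbb R^q$ and $H\in\mathbb R^{p\times q}$. A saddle point is a pair $(x^\star,y^\star)\in X\times Y$ with $L(x^\star,y)\le L(x^\star,y^\star)\le L(x,y^\star)$ for all $(x,y)\in X\times Y$.

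**Assumption 1.** $X$ and $Y$ are nonempty closed convex sets. On open neighborhoods of $X$ and $Y$, respectively, $F$ and $G$ are strictly convex and of class $C^1$. Further, $\nabla F$ is Lipschitz on $X$, $\nabla G$ is Lipschitz on $Y$, and (2) has exactly one saddle point.

### B. Accelerated Algorithm

For $r>0$ and generating functions $\psi$ and $\phi$, the algorithm of [6] is

$$
\begin{aligned}
\dot x&=\tfrac rt\big[\nabla\psi^*(u)-x\big],\qquad \dot y=\tfrac rt\big[\nabla\phi^*(v)-y\big],\\
\dot u&=\tfrac tr\big[-\nabla F(x)-H(y+\tfrac tr\dot y)+\nabla\psi(x+\tfrac tr\dot x)-u\big],\\
\dot v&=\tfrac tr\big[-\nabla G(y)+H^{\rm T}(x+\tfrac tr\dot x)+\nabla\phi(y+\tfrac tr\dot y)-v\big].
\end{aligned} \tag{3}
$$

The states at $t=0$ satisfy $x_0=\nabla\psi^*(u_0)$, $u_0=\nabla\psi(x_0)$, $y_0=\nabla\phi^*(v_0)$ and $v_0=\nabla\phi(y_0)$.

**Assumption 2.** $\psi$ and $\phi$ are proper, closed and strongly convex, with domains $X$ and $Y$. Each is differentiable on its domain, with a Lipschitz gradient there.

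In [6], $\nabla\psi^*$ and $\nabla\phi^*$ are also assumed to be Lipschitz. By Lemma 1, this is automatic.

Put $z=(x,y)$, $w=(u,v)$, $Z=X\times Y$, $R(z)=F(x)+G(y)$ and $\pi(z)=\psi(x)+\phi(y)$. Define

$$
\tilde H=\begin{bmatrix}0&H\\-H^{\rm T}&0\end{bmatrix},\qquad
m=\nabla\pi^*(w),\qquad N(w)=w-\nabla\pi(\nabla\pi^*(w)).
$$

The first line of (3) says that $z+\frac tr\dot z=m$. Therefore (3) is equivalent to

$$
\dot z=\tfrac rt\,(m-z), \tag{4}
$$

$$
\dot w=-\tfrac tr\,Q(z,w),\qquad Q(z,w):=\nabla R(z)+\tilde H\,\nabla\pi^*(w)+N(w). \tag{5}
$$

A *solution* is a pair $(z,w)$ that is continuous for $t\ge0$, starts at $(z_0,w_0)$, and is $C^1$ and satisfies (4) and (5) for $t>0$.

## IV. MAIN RESULTS

We first construct the trajectory, and then prove that it converges.

**Theorem 1.** *Under Assumptions 1 and 2, dynamics (3) has exactly one solution on $[0,\infty)$, and $z(t)\in Z$ for all $t\ge0$.*

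*Proof:* Fix $T>0$. Equation (4) can be written as $\frac{\rm d}{{\rm d}t}(t^rz)=rt^{r-1}m$. Thus, for a given continuous $w$, its only solution that is continuous on $[0,T]$ is

$$
z_w(t)=\int_0^1\nabla\pi^*\big(w(\theta t)\big)\,r\theta^{r-1}\,{\rm d}\theta . \tag{6}
$$

This is an average of points of the closed convex set $Z$, so $z_w(t)\in Z$. Also, $z_w(0)=z_0$ when $w(0)=w_0$. The solutions on $[0,T]$ are therefore the pairs $(z_w,w)$ for which $w\in C([0,T];\mathbb R^{p+q})$ is a fixed point of

$$
(\mathcal Tw)(t)=w_0-\int_0^t\frac sr\,Q\big(z_w(s),w(s)\big)\,{\rm d}s .
$$

The maps $\nabla\pi^*$ and $N$ are Lipschitz on $\mathbb R^{p+q}$, and $\nabla R$ is Lipschitz on $Z$. By (6), there is then a constant $K>0$ such that

$$
\big\|Q(z_w(s),w(s))-Q(z_{\bar w}(s),\bar w(s))\big\|\le K\max_{0\le\tau\le s}\|w(\tau)-\bar w(\tau)\|
$$

for all continuous $w,\bar w$ and all $s\in[0,T]$. In the complete norm $\|w\|_K=\max_{0\le t\le T}e^{-Kt^2/r}\|w(t)\|$, this gives

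$$
\|(\mathcal Tw-\mathcal T\bar w)(t)\|\le\|w-\bar w\|_K\int_0^t\frac{Ks}{r}\,e^{Ks^2/r}\,{\rm d}s\le\tfrac12\,e^{Kt^2/r}\,\|w-\bar w\|_K .
$$

So $\mathcal T$ is a contraction and has exactly one fixed point. Since $T$ is arbitrary, the theorem follows. $\square$

The solution is in fact $C^1$ up to $t=0$. Indeed, $w-w_0=\mathcal O(t^2)$ as $t\to0$, so $m-z_0$ and $z-z_0$ are $\mathcal O(t^2)$, and then $\dot z$ and $\dot w$ are $\mathcal O(t)$.

We now prove the main theorem of [6].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $r\ge2$, and let $z^\star=(x^\star,y^\star)$ be the saddle point of (2). The solution of (3) has the following properties.*

*(i) For every $t>0$,*

$$
0\le L(x(t),y^\star)-L(x^\star,y(t))\le\frac{r^2D_\pi(z^\star,z_0)}{t^2}. \tag{7}
$$

*(ii) $(x(t),y(t))\to(x^\star,y^\star)$ as $t\to\infty$.*

*Proof:* The gap function

$$
g(z):=L(x,y^\star)-L(x^\star,y)=R(z)-R(z^\star)+\langle\tilde Hz^\star,z\rangle
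$$

is convex and nonnegative on $Z$, and $g(z^\star)=0$. Hence

$$
2g(z)\le rg(z)\le r\langle\nabla g(z),z-z^\star\rangle,\qquad\forall z\in Z. \tag{8}
$$

In terms of $g$, equation (5) reads

$$
-\tfrac rt\,\dot w=\nabla g(z)+\tilde H(m-z^\star)+N(w). \tag{9}
$$

Take the inner product of (9) with $m-z^\star$. The second term on the right contributes zero because $\tilde H$ is skew-symmetric, and the third contributes a nonnegative amount by (1). Using (4), (8) and (9) in turn, we obtain

$$
\begin{aligned}
\frac{\rm d}{{\rm d}t}\big[t^2g(z)\big]
&=2t\,g(z)+rt\,\langle\nabla g(z),m-z\rangle\\
&\le rt\,\langle\nabla g(z),m-z^\star\rangle\\
&\le r^2\langle\dot w,z^\star-m\rangle
=r^2\frac{\rm d}{{\rm d}t}\big[\langle w,z^\star\rangle-\pi^*(w)\big].
\end{aligned} \tag{10}
$$

The last bracket never exceeds $\pi(z^\star)$, by the definition of $\pi^*$. At $t=0$ it equals $\pi(z_0)+\langle\nabla\pi(z_0),z^\star-z_0\rangle$, because $z_0$ attains the supremum defining $\pi^*(w_0)$ and $w_0=\nabla\pi(z_0)$. Integrating (10) from $0$ to $t$ gives (7).

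For (ii), fix $\epsilon>0$. By strict convexity, $g>0$ on $Z\setminus\{z^\star\}$. So there is $c>0$ with $g\ge c$ on the compact set $\{\zeta\in Z:\|\zeta-z^\star\|=\epsilon\}$. A convex function is nondecreasing along segments leaving its minimizer, so $g(\zeta)\ge c$ whenever $\zeta\in Z$ and $\|\zeta-z^\star\|\ge\epsilon$. By (7), $g(z(t))<c$ for all large $t$, and then $\|z(t)-z^\star\|<\epsilon$. $\square$

**Remark 1.** The statement in [6] also fixes an equilibrium $(z^\star,w^\star)$, although $w^\star$ does not enter its conclusions. At an equilibrium, $\nabla\pi^*(w^\star)=z^\star$, so

$$
D_{\pi^*}(w,w^\star)=\pi(z^\star)+\pi^*(w)-\langle w,z^\star\rangle .
$$

Thus (10) recovers the monotonicity of the Lyapunov function of [6], and (7) has exactly the constant obtained there. The monotone quantity is the same. What is saved is the construction of $w^\star$, the KKT characterization and the blockwise expansion.

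**Remark 2.** Strict convexity was used only in (ii). Theorem 1 and (7) hold for convex $F$ and $G$, with $z^\star$ any saddle point. Moreover, the upper bound in (7) uses the saddle property only through $2g\le rg$ in (8). For $r=2$, it therefore holds with any point of $Z$ in place of $z^\star$. If $Z$ is compact, this gives

$$
\max_{\eta\in Y}L(x(t),\eta)-\min_{\xi\in X}L(\xi,y(t))\le\frac4{t^2}\max_{\zeta\in Z}D_\pi(\zeta,z_0).
$$

**Remark 3.** The entropy $\psi(x)=\sum_ix_i\log x_i$ on a simplex is suggested in [6], but its gradient is not Lipschitz. Our proofs use Assumption 2 only through the conclusions of Lemma 1 and the Lipschitz continuity of $N$, and these remain true. Indeed, $\psi^*(u)=\log\sum_ie^{u_i}$ has a Lipschitz gradient with positive entries, and this gradient is the maximizer. Also,

$$
u-\nabla\psi(\nabla\psi^*(u))=(\psi^*(u)-1)\,(1,\dots,1)^{\rm T}
$$

is Lipschitz in $u$ and orthogonal to all differences of points of the simplex. Hence both theorems hold for this choice too.

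## V. DISTRIBUTED APPLICATIONS

The two distributed algorithms of [6] are instances of (3) with convex $F$ and $G$. By Remark 2, they need no Lyapunov functions of their own. Throughout this section, $r\ge2$ and the graphs are undirected and connected. The local sets and costs satisfy the convexity and smoothness conditions of Assumption 1, and the generating functions satisfy Assumption 2.

### A. Constrained Distributed Optimization

Let $f(\mathbf x)=\sum_{i=1}^nf_i(x_i)$, $\Omega=\Omega_1\times\dots\times\Omega_n$ and $\mathbf L=\mathcal L\otimes I_p$, where $\mathcal L$ is the graph Laplacian. The agents minimize $f$ over $\Omega$ subject to $\mathbf L\mathbf x=0$. The augmented Lagrangian is

$$
S_1(\mathbf x,\mathbf y)=f(\mathbf x)+\mathbf y^{\rm T}\mathbf L\mathbf x+\tfrac12\mathbf x^{\rm T}\mathbf L\mathbf x,\qquad(\mathbf x,\mathbf y)\in\Omega\times\mathbb R^{pn}.
$$

The algorithm in [6, Sec. V-A] is (3) with $F=f+\frac12\mathbf x^{\rm T}\mathbf L\mathbf x$, $G=0$, $H=\mathbf L$ and generating functions $\frac12\|\cdot\|^2$.

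**Corollary 1.** *Let $(\mathbf x^\star,\mathbf y^\star)$ be a saddle point of $S_1$. Along this algorithm,*

*(i) $S_1(\mathbf x,\mathbf y^\star)-S_1(\mathbf x^\star,\mathbf y)=\mathcal O(1/t^2)$;*

*(ii) $\mathbf x(t)\to\mathbf x^\star$;*

*(iii) $\|\mathbf L\mathbf x\|$ and $|f(\mathbf x)-f(\mathbf x^\star)|$ are $\mathcal O(1/t)$.*

*Proof:* Item (i) is (7). Since $\mathbf y$ is unconstrained, $\mathbf L\mathbf x^\star=0$, and the gap equals

$$
g=h(\mathbf x)+\tfrac12\mathbf x^{\rm T}\mathbf L\mathbf x,\qquad h(\mathbf x):=f(\mathbf x)-f(\mathbf x^\star)+\mathbf y^{\star{\rm T}}\mathbf L\mathbf x . \tag{11}
$$

This is a strictly convex function of $\mathbf x$ alone, so the last paragraph of the proof of Theorem 2 gives (ii).

The convex functions $g$ and $h$ have the same gradient at $\mathbf x^\star$, so $\mathbf x^\star$ also minimizes $h$ over $\Omega$. Both summands of $g$ are therefore nonnegative, and each is $\mathcal O(1/t^2)$. Item (iii) follows from $\|\mathbf L\mathbf x\|^2\le\|\mathbf L\|\,\mathbf x^{\rm T}\mathbf L\mathbf x$ and $|f(\mathbf x)-f(\mathbf x^\star)|\le h(\mathbf x)+\|\mathbf y^\star\|\,\|\mathbf L\mathbf x\|$. $\square$

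### B. Two-Network Bilinear Zero-Sum Games

Two networks, with matrices $\mathbf L_1$ and $\mathbf L_2$ defined as above, play a game with payoff $U(\mathbf x,\mathbf y)=\tilde F(\mathbf x)+\mathbf x^{\rm T}B\mathbf y-\tilde G(\mathbf y)$. Here $\tilde F$ and $\tilde G$ are sums of local costs, and $\mathbf x$ and $\mathbf y$ range over products of local sets. With free multipliers $\lambda$ and $\mu$ for the consensus constraints, the function

$$
S_2(\mathbf x,\lambda,\mathbf y,\mu)=U(\mathbf x,\mathbf y)+\lambda^{\rm T}\mathbf L_1\mathbf x-\mu^{\rm T}\mathbf L_2\mathbf y+\tfrac12\mathbf x^{\rm T}\mathbf L_1\mathbf x-\tfrac12\mathbf y^{\rm T}\mathbf L_2\mathbf y
$$

is minimized over $(\mathbf x,\mu)$ and maximized over $(\mathbf y,\lambda)$. The algorithm in [6, Sec. V-B] is (3) for these two blocks, with

$$
F=\tilde F+\tfrac12\mathbf x^{\rm T}\mathbf L_1\mathbf x,\qquad
G=\tilde G+\tfrac12\mathbf y^{\rm T}\mathbf L_2\mathbf y,\qquad
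H=\begin{bmatrix}B&\mathbf L_1\\-\mathbf L_2&0\end{bmatrix},
$$

and generating functions $\frac12\|\cdot\|^2$ for the multipliers.

**Corollary 2.** *Let $(\mathbf x^\star,\lambda^\star,\mathbf y^\star,\mu^\star)$ be a saddle point of $S_2$. Along this algorithm,*

*(i) $S_2(\mathbf x,\lambda^\star,\mathbf y^\star,\mu)-S_2(\mathbf x^\star,\lambda,\mathbf y,\mu^\star)=\mathcal O(1/t^2)$;*

*(ii) $(\mathbf x(t),\mathbf y(t))\to(\mathbf x^\star,\mathbf y^\star)$;*

*(iii) $\|\mathbf L_1\mathbf x\|$, $\|\mathbf L_2\mathbf y\|$ and $|U(\mathbf x,\mathbf y^\star)-U(\mathbf x^\star,\mathbf y)|$ are $\mathcal O(1/t)$.*

*Proof:* Item (i) is (7). Since $\mathbf L_1\mathbf x^\star=0$ and $\mathbf L_2\mathbf y^\star=0$, the gap has the form (11) in the variable $(\mathbf x,\mathbf y)$. The multiplier is $(\lambda^\star,\mu^\star)$, the matrix is ${\rm diag}(\mathbf L_1,\mathbf L_2)$, and the strictly convex function $U(\mathbf x,\mathbf y^\star)-U(\mathbf x^\star,\mathbf y)$ takes the place of $f(\mathbf x)-f(\mathbf x^\star)$. The argument after (11) gives (ii) and (iii). $\square$

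## VI. CONCLUSION

This note reproved the well-posedness and the $\mathcal O(1/t^2)$ convergence of the dynamics of Li, Zeng and Pavel, under their assumptions and with their constant. Writing the primal variable as an average reduced well-posedness to one contraction. Writing the dual equation in terms of the gap function reduced the rate to the two inequalities in (10). Both distributed results were then read off from the same bound.
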